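# Going Beyond the Public Support: A Sharp Threshold for Efficient Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The PMW<sup>Pub</sup> algorithm of Liu, Vietri, Steinke, Ullman and Wu makes private synthetic data tractable by reweighting public records. We determine when a polynomial-time algorithm can do substantially better by generating new records, for $k$-way marginals on $d$ binary attributes with $k$ fixed.

Suppose that the private distribution has a uniform component of small constant weight, that its density ratio to the public distribution is at most $K$, and that the private sample size is a large polynomial. The critical number $m$ of public records is then $Kd$ for $k=2$, $Kd^2$ for $k=3$, and $Kd^{k^2/(k+1)}$ for every $k\ge4$. Polynomially above this threshold, we achieve any inverse-polynomial error, although reweighting can have error $\Omega(m^{-1/2})$ until $m$ nearly reaches $d^k$. Polynomially below it, assuming one-way functions, every efficient private algorithm has worst-case error $\Omega(\sqrt{K/m})$. This matches the guarantee of PMW<sup>Pub</sup> up to $O(\sqrt{\log d})$.

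## 1 Introduction

Differentially private synthetic data is computationally hard to produce, even for 2-way marginals and even when private data is plentiful [UV11]. Liu et al. [LVSUW21] avoid this barrier with a public dataset from a related distribution. Their algorithm, PMW<sup>Pub</sup>, privately reweights the public records. Its accuracy is therefore limited by the *best mixture error*, the error of the best such reweighting.

Liu et al. close by suggesting hybrid algorithms that both generate and reweight records, in the hope of lowering this error. We ask how much public data an efficient hybrid needs before it can succeed.

We call a private distribution $\mu$ and a public distribution $\nu$ *admissible* if $\gamma U\le\mu\le K\nu$, where $U$ is uniform. The upper inequality is the bounded Rényi divergence assumed by Liu et al. The lower inequality says that a $\gamma$ fraction of the population is noise, which leaves room for generated records. Write $\gamma=\gamma_0d^{-g}$, where $\gamma_0$ is a small constant and $0\le g<1/2$, and write $m=\lceil Kd^a\rceil$. The critical exponent is

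$$
a^*=\begin{cases}k-1+2g,& k\in\{2,3\},\\[4pt] \dfrac{k(k+2g)}{k+1},& k\ge4.\end{cases}\tag{1}
$$

**Our Contributions.** For admissible pairs and a private sample of sufficiently large polynomial size, we prove the following.

1. If $a<a^*$ and one-way functions exist, then no efficient private algorithm can always extend the public support to one with best mixture error $o(\sqrt{K/m})$. This holds even for $\mu=\nu$.
2. If $a>a^*$, an efficient algorithm with pure differential privacy achieves error $d^{-c}$ for any fixed $c$.
3. Reweighting alone can have error $\Omega(m^{-1/2})$ for every $a<k$, already when $K=1$. Since $a^*<k$, hybrids gain an arbitrary polynomial factor in between.

The exponent $k-1$ agrees with a parameter count, since $m$ movable records have $md$ coordinates with which to fit $d^k$ marginals. That count gives the wrong answer once $k\ge4$. Fourth moments can force generated records to resemble noise, and such records have little influence on attributes that are repeated many times.

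### 1.1 Related Work

Methods that leave the public support can outperform PMW<sup>Pub</sup> in experiments [LVW21]. The guarantees for reweighting in [LVSUW21, BSV21a, FMFMS26] depend on a Rényi divergence from the distribution that supplies the support. Exact matching of marginals [BSV21b], and the fast convex-hull rate of [Hay26], use at least as many records as there are marginals. Our algorithm needs polynomially fewer public records.

The public–private lower bounds of [BCMNUW20, STU25] are information-theoretic, and they disappear once the private sample is large. Ours hold for arbitrarily large polynomial private samples.

The closest lower bound is that of Ullman and Vadhan [UV11], who, building on [DNRRV09], encode signed records by probabilistically checkable proofs. We use their idea. Their argument involves no public data, and a public sample hands the algorithm validly signed records. We must therefore bound what can be gained by reweighting, editing and supplementing those records. To our knowledge, neither side of the threshold (1) was known.

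Our upper bound borrows truncated Gaussian rounding [CW04], the idea of randomizing all but one argument of a multilinear form [HV04, KN08], offset symmetrization [LRS15], iterated matrix Khintchine inequalities [HP93], and the evaluation of a network as a product of operators [MS12].

## 2 Preliminaries

Let $\mathcal X=\{\pm1\}^d$. We identify a dataset with its empirical distribution, and write $A(P)=\mathbb E_{x\sim A}P(x)$. The private and public datasets are independent samples $\widetilde D\sim\mu^n$ and $\widehat D\sim\nu^m$, and $\widehat{\mathcal X}$ is the support of $\widehat D$.

**Definition 2.1 (Best mixture error [LVSUW21]).** Let $\mathcal Q$ be the set of $k$-way marginals, that is, the indicators that $k$ given attributes take given values. For $\mathcal S\subseteq\mathcal X$, let
$$f(\mathcal S)=\min_{A\in\Delta(\mathcal S)}\max_{q\in\mathcal Q}|A(q)-\widetilde D(q)|.$$

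We work with parities $\chi_S(x)=\prod_{j\in S}x_j$. The maximum error over $1\le|S|\le k$ is between $1$ and $2^k$ times the maximum error over $\mathcal Q$.

**Definition 2.2 (Support generator).** A support generator $\mathcal G$ is a randomized polynomial-time algorithm that maps $(\widetilde D,\widehat D)$ to a list of records. It is $(\varepsilon,\delta)$-DP if, for every $\widehat D$, every event $E$, and all $\widetilde D,\widetilde D'$ differing in one record,
$$\Pr[\mathcal G(\widetilde D,\widehat D)\in E]\le e^\varepsilon\Pr[\mathcal G(\widetilde D',\widehat D)\in E]+\delta.$$

Every efficient algorithm that outputs a weighted synthetic dataset yields a support generator. Its error is at least $f(\widehat{\mathcal X}\cup\mathcal G(\widetilde D,\widehat D))$.

Throughout, $k,g,a$ and $\gamma_0\le1/2$ are fixed, $d\to\infty$, and $K\ge1$ and $n$ are polynomially bounded. *With high probability* means with probability $1-o(1)$, and *negligible* means $d^{-\omega(1)}$. One-way functions are secure against polynomial-size circuits. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

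We use three standard facts [Tro12, OD14]. All matrices have polynomial size.

- **(F1)** A sum $Z$ of independent positive semidefinite matrices of norm at most $L$ has $\|Z\|=O(\|\mathbb EZ\|+L\log d)$, in expectation and with high probability. If there are $N\ge L\log d$ i.i.d. terms with mean $\preceq I$, their average is within $O(\sqrt{L\log d/N})$ of its mean with high probability.
- **(F2)** A Gaussian or Rademacher series $\sum_i\sigma_iZ_i$ has norm at most $\sqrt v\log d$, in expectation and except with negligible probability. Here $v=\max(\|\sum Z_iZ_i^\top\|,\|\sum Z_i^\top Z_i\|)$.
- **(F3)** For fixed $c>0$, a constant-degree polynomial in independent Gaussians or signs exceeds $d^c$ times its $L^2$ norm in absolute value with negligible probability.

## 3 Public Data Assisted Support Generation

### 3.1 PMW<sup>Pub</sup>

PMW<sup>Pub</sup> runs MWEM [HLM12] on $\widehat{\mathcal X}$. For large $n$, Proposition 4.3 and Theorem 4.4 of [LVSUW21] bound its error by $O(\sqrt{K\log d/m})$. MWEM on all of $\mathcal X$ reaches any inverse-polynomial error with polynomial $n$ and no public data, but takes exponential time. In our regime, public data is thus a purely computational resource.

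### 3.2 Reweight-and-Repair

Write $\mu=(1-\gamma)\mu_0+\gamma U$. Our algorithm chooses weights that leave a residual of a form that generated records can cancel.

> **Algorithm 1: Reweight-and-Repair**
>
> **Input:** $\widetilde D$, $\widehat D$, the parameters $k,g,a,\gamma_0$, a privacy parameter $\varepsilon$, and a target error $d^{-c}$.
>
> **Measure:** Release all parities of $\widetilde D$ of order at most $k$ with the $\varepsilon$-DP Laplace mechanism.
>
> **Reweight:** Solve a convex program for weights $w$ on $\widehat D$ whose residual moments are small in suitable operator norms.
>
> **Repair:** Construct a samplable distribution $J$ whose parities cancel the residual.
>
> **Output:** Polynomially many samples from a mixture of $w$ and $J$.

Appendix A specifies the program and $J$. If a step fails, the algorithm outputs $\widehat D$.

## 4 Theoretical Analysis

Fix $k\ge2$ and $0\le g<1/2$. Let $\gamma=\gamma_0d^{-g}$ and $m=\lceil Kd^a\rceil$.

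**Theorem 4.1 (Lower bound).** *Assume that one-way functions exist. Let $0<a<a^*$ and $n\ge dm$, and let $\gamma_0>0$ be sufficiently small in terms of $k$. For every $(O(\log d),o(1/n))$-DP support generator $\mathcal G$, there are admissible pairs for which, with high probability,*
$$f\big(\widehat{\mathcal X}\cup\mathcal G(\widetilde D,\widehat D)\big)=\Omega\big(\sqrt{K/m}\big).$$

**Theorem 4.2 (Upper bound).** *Let $a>a^*$ and fix $c,\varepsilon>0$. There is a constant $C$ such that, for $n\ge d^C$ and every admissible pair, Algorithm 1 runs in polynomial time and with high probability has error at most $d^{-c}$ on all $k$-way marginals.*

We prove Theorem 4.1 here and Theorem 4.2 in Appendix A.

### 4.1 A polynomial that detects the public sample

Let $z_1,\dots,z_M$ be independent and uniform in $\{\pm1\}^{kb}$, where $d^{\Omega(1)}\le b\le d$. Split each vector $Y\in\mathbb R^{kb}$ into blocks $Y^1,\dots,Y^k$ of length $b$, and define
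$$W(Y)=\sum_{i=1}^M\prod_{l=1}^k\frac{\langle Y^l,z_i^l\rangle}{b},\qquad \beta=1+\sqrt{M/b^{k-1}}\,\log^kd.$$

**Lemma 4.3.** *If $M\le b^kd^{-\Omega(1)}$, then with high probability:*

1. *$W(z_i)=1+o(1)$ uniformly in $i$, and the absolute values of the coefficients of $W$ sum to at most $\sqrt{2M}$.*
2. *$|W(Y)|\le O(\beta)\prod_l(|Y^l|/\sqrt b)$ for all $Y$.*
3. *$W(Y)\ge1-o(1)-O(\beta)\|Y-z_i\|_1/b$ for all $i$ and all $Y\in[-1,1]^{kb}$.*

*Proof.* With high probability, all inner products between corresponding blocks of distinct $z_i$ are $O(\sqrt{b\log d})$. Separate the $i$th summand of $W$. Condition on $z_i$ and on all blocks but one, and apply Hoeffding's inequality to the other summands. A union bound gives
$$|W(z_i)-1|=O\Big(\sqrt{M\log^kd/b^k}\Big)=o(1),\qquad |\partial_jW(z_i)|=O(\beta/b)$$
for all $i,j$. By Cauchy–Schwarz, the square of the absolute coefficient sum is at most $\sum_iW(z_i)\le2M$. This proves part 1.

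Let $\Gamma_l$ be the Gram matrix of the vectors $z_i^1\otimes\dots\otimes z_i^l$, with $\Gamma_0$ the all-ones matrix. Then $\Gamma_l=\sum_jD_j\Gamma_{l-1}D_j$ for $b$ independent diagonal sign matrices $D_j$, and its conditional mean is $b^lI$. Induction using (F1) gives
$$\|\Gamma_{k-1}\|=O(b^{k-1}+M\log^{k-1}d).$$
Fix $Y$ with every $|Y^l|=\sqrt b$. Given the first $k-1$ blocks of the sample, $W(Y)$ is a Rademacher sum with variance at most $b^{-k}\|\Gamma_{k-1}\|=O(\beta^2/b)$. A union bound over a product of constant-precision nets, of size $e^{O(b)}$, together with multilinearity, proves part 2.

For part 3, put $\Delta=Y-z_i$ and expand $W(z_i+\Delta)$ by blocks. The derivative bound controls the linear terms. By part 2, each term containing at least two blocks of $\Delta$ is $O(\beta|\Delta|^2/b)=O(\beta\|\Delta\|_1/b)$. ∎

**Proposition 4.4.** *Let $\mu=\nu=U$, $m=\lceil d^a\rceil$ with $0<a<k$, and $n\ge dm$. With high probability, $f(\widehat{\mathcal X})=\Omega(m^{-1/2})$.*

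*Proof.* Take $b=\lfloor d/k\rfloor$. Every reweighting $A$ has $A(W)=1+o(1)$, while $U(W)=0$. So some parity of $A$ has magnitude $\Omega(m^{-1/2})$. All parities of $\widetilde D$ of order at most $k$ are $O(\sqrt{\log d/n})$. ∎

### 4.2 The hard distribution

For $k\ge4$, put $\tau=(1-2g)/(k+1)$, so that
$$a^*=k(1-\tau)=k-1+2g+\tau.\tag{2}$$
For $k\le3$, choose $\tau>0$ small enough that $a<(k-1)(1-\tau)+2g$ and $a<k(1-\tau)$. In both cases, set $T=\lfloor d^\tau\rfloor$, $b=\lfloor d^{1-\tau}/(4k)\rfloor$ and $r=kb$.

We use three tools.

- A stateless signature scheme that is existentially unforgeable under chosen-message attack. This follows from one-way functions [Rom90].
- An efficient binary code $\mathrm{Enc}$ that can be efficiently decoded from a constant fraction of errors.
- An assignment tester [BGHSV06, Din07]. It maps a circuit, in polynomial time, to two-variable constraints on the circuit's inputs and on auxiliary variables over a constant alphabet. An accepted input can be efficiently extended to satisfy all constraints. Every extension of an input at relative distance $\rho$ from the accepted inputs violates an $\Omega(\rho)$ fraction.

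Draw a key pair with security parameter $\lambda$, a small power of $d$. An *honest record* has a uniform payload $z\in\{\pm1\}^r$, a uniform identifier $u\in\{0,1\}^\lambda$, and signatures $\sigma_j$ on $(u,j,z_j)$ for $j\in[r]$.

For each $j$, apply the tester to the circuit that accepts three strings of equal length exactly when they are $\mathrm{Enc}(u)$, $\mathrm{Enc}(\sigma_j)$ and a repetition of $z_j$, with $\sigma_j$ valid. Messages are padded as necessary. All $r$ testers share the first string, and every variable of the third string is identified with the single attribute $z_j$.

The attributes of the record are:

1. The payload and one-hot encodings of all other tester variables. For small enough $\lambda$, these take $r\lambda^{O(1)}\le d/4$ attributes.
2. $T$ further copies of each $z_j$.
3. At least $d/2$ remaining *gate* attributes, all equal to $1$.

Let $\mu_0$ be the law of an honest record. The pair
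$$\mu=(1-\gamma)\mu_0+\gamma U,\qquad\nu=\mu/K+(1-1/K)U$$
is admissible. With high probability, $\widehat D$ contains $M=\Theta(d^a)$ honest records. Their payloads $z_1,\dots,z_M$ are independent and uniform. From now on, $z_{i,j}$ is bit $j$ of $z_i$, and $z_j(x)$ is payload attribute $j$ of an arbitrary record $x$.

**Lemma 4.5.** *There are quadratic polynomials $P_1,\dots,P_r$, each nonnegative on $\mathcal X$, zero on honest records, and of absolute coefficient sum $O(1)$, with the following property. With high probability, every $x\in\widehat{\mathcal X}\cup\mathcal G(\widetilde D,\widehat D)$ has an index $i(x)\in[M]$ such that*
$$\mathbf 1[z_j(x)\ne z_{i(x),j}]\le P_j(x)\quad\text{for all }j.$$

*Proof.* Let $x_{v,e}\in\{0,1\}$ be the stored indicator that variable $v$ has value $e$. For the payload variable, use $\mathbf 1[z_j(x)=e]$. Give a constraint on $v,v'$ the penalty
$$\Big(\sum_ex_{v,e}-1\Big)^2+\Big(\sum_ex_{v',e}-1\Big)^2+\sum_{(e,e')\text{ rejected}}x_{v,e}x_{v',e'}.$$
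This nonnegative integer vanishes exactly when both encodings are valid and the constraint holds. Let $P_j$ be a large constant times the average penalty of tester $j$.

Decode $u(x)$ and $\sigma_j(x)$ from $x$, giving invalid one-hot encodings a default value. By soundness, $P_j(x)<1$ implies that $\sigma_j(x)$ is a valid signature on $(u(x),j,z_j(x))$.

A forger can simulate the whole experiment with a signing oracle. So, except with negligible probability, every such message was signed when some honest input record was created. The identifiers of these records are also distinct except with negligible probability.

If an honest private record is replaced by a fixed record, the output becomes independent of its identifier. By privacy, the probability that some output record decodes to the identifier of any honest private record is at most
$$n\big(e^\varepsilon\,\mathrm{poly}(d)\,2^{-\lambda}+\delta\big)=o(1).$$
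The same argument covers $\widehat{\mathcal X}$, which we may append to the output.

Let $i(x)$ index the honest public record with identifier $u(x)$, if there is one. Otherwise every $P_j(x)\ge1$, and any index works. ∎

### 4.3 Proof of Theorem 4.1

Assume the conclusions of Lemmas 4.3 and 4.5. Let $A$ be any distribution on $\widehat{\mathcal X}\cup\mathcal G(\widetilde D,\widehat D)$, and let $\alpha$ be its maximum parity error relative to $\mu$. The error of $\widetilde D$ relative to $\mu$ is $o(M^{-1/2})$ with high probability, so it suffices to show $\alpha=\Omega(M^{-1/2})$. We may assume $\alpha\le M^{-1/2}$, which gives $\beta\alpha=o(1)$.

**The cases $k=2,3$.** We have $A(P_j)=O(\gamma+\alpha)$. Hence
$$\mathbb E_AW(z(x))\ge1-o(1)-O(\beta\gamma).$$
By the choice of $\tau$, $\beta\gamma\le\gamma_0+o(1)$, so this expectation is at least $1/2$. Under $\mu$ it is zero. Lemma 4.3(1) gives $\alpha\ge1/(2\sqrt{2M})$.

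**The case $k\ge4$.** Let $Y_j(x)$ be the average of the $T$ copies of bit $j$, let $G(x)$ be the average of the gate attributes, and let $V=|Y|^2/r$. Consider the polynomials
$$G^2\,(1-z_jY_j+2P_j),\qquad G^2(1-G^2),\qquad \Psi=\big(V-\tfrac1T-(1-\tfrac1T)G^2\big)^2.\tag{3}$$
Each is nonnegative on $\mathcal X$, has degree at most 4 and absolute coefficient sum $O(1)$, and vanishes on honest records. Under $U$ we have $\mathbb EG^2=O(1/d)$, $\mathbb EV=1/T$ and $\operatorname{Var}V\le2/(rT^2)=O(1/d)$. So each polynomial in (3) has mean $O(\gamma/d+\alpha)$ under $A$.

Call a record *on* if $|G|\ge1/2$, and *off* otherwise. Since $A(1-G^2)=O(\gamma+\alpha)$, the off records have mass $O(\gamma+\alpha)$.

For every record in the support of $A$, we have $|Y_j-z_{i(x),j}|\le1-z_jY_j+2P_j$. The first polynomial in (3) therefore gives
$$\mathbb E_A\big[\mathbf 1_{\rm on}\|Y-z_{i(x)}\|_1/b\big]=O(\gamma/d+\alpha).$$

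For off records, distinguish $V\le2/T$ from $V>2/T$. Using $V\le1$ and $k\ge4$, we get
$$V^{k/2}\le(2/T)^{k/2}+4(V-1/T)^2\le(2/T)^{k/2}+8\Psi+8G^2(1-G^2).$$
As $T^{k/2}\le d$, it follows that $\mathbb E_A[\mathbf 1_{\rm off}V^{k/2}]=O(\gamma T^{-k/2}+\alpha)$.

Apply Lemma 4.3(3) to the on records. For the off records, Lemma 4.3(2) and the AM–GM inequality give $|W(Y)|=O(\beta V^{k/2})$. Together,
$$\mathbb E_AW(Y)\ge1-o(1)-O(\gamma)-O(\beta\gamma T^{-k/2}).$$
By (2), $\beta\gamma T^{-k/2}\le o(1)+d^{(a-a^*)/2+o(1)}=o(1)$. Thus $\mathbb E_AW(Y)\ge1/2$, whereas $\mathbb E_\mu W(Y)=0$. Substituting averages for variables does not increase the absolute coefficient sum, so again $\alpha\ge1/(2\sqrt{2M})$.

Averaging over the keys gives a fixed admissible pair for each $d$. ∎

### 4.4 Privacy Analysis

Algorithm 1 reads $\widetilde D$ only through the Laplace mechanism. It is therefore $\varepsilon$-DP on all inputs, and hence satisfies $\frac12\varepsilon^2$-concentrated DP, the notion used in [LVSUW21]. Conversely, concentrated DP with a constant parameter implies $(O(\sqrt{\log n}),n^{-2})$-DP [BS16]. Both theorems thus apply to pure and concentrated privacy with constant parameters, and to approximate privacy with $\delta=o(1/n)$.

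## 5 Conclusion and Discussion

For marginals of distributions with a uniform component, (1) marks where efficient support generation starts to help in the worst case. Below it, assuming one-way functions, the guarantee of PMW<sup>Pub</sup> can be improved by at most $O(\sqrt{\log d})$. Since $a^*\to k$ as $g\to1/2$, the same is true for every $a<k$ if no uniform component is assumed.

The lower bound concerns synthetic data only, since noisy answers to the marginals are easy to release. Our algorithm needs a large polynomial private sample, and we make no claim that it is practical. The least sufficient $n$, and the behavior at $a=a^*$, remain open.

## A Appendix: Proof of Theorem 4.2

Put $\eta=a-a^*$ and $M=\lfloor m/(4K)\rfloor$. Since $\mu_0\le2K\nu$, the distribution $\nu$ contains $\mu_0$ as a mixture component of weight $1/(2K)$. With high probability, $\widehat D$ therefore contains $M$ independent samples $x_1,\dots,x_M$ from $\mu_0$. The algorithm need not identify them, as they only witness the feasibility of its convex program.

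Dividing the noisy parities by $1-\gamma$ gives symmetric estimates $\widetilde\Sigma_j$ of $\Sigma_j=\mathbb E_{\mu_0}x^{\otimes j}$ for $j\le k$. Entries that correspond to the empty parity are set to 1. For any constant $C'$, a large enough polynomial $n$ makes every entrywise error at most $d^{-C'}$ with high probability. We condition on such estimates, which are independent of $\widehat D$.

It suffices to construct a samplable distribution whose parities are within $o(d^{-c})$ of the noisy ones. We obtain records by *rounding*: clip a random vector $X$ to $[-1,1]^d$, and draw independent signs with these means. Suppose that clipping has negligible probability and that $X$ has polynomially bounded moments, as all our vectors do. Then the parity $\chi_S$ has mean $\mathbb E\prod_{j\in S}X_j$, up to a negligible error.

### A.1 The case $k=2$

Prepend a coordinate equal to 1 to each record. Let $\Sigma$, $\widetilde\Sigma$ and $\Sigma_w$ be the resulting second-moment matrix of $\mu_0$, its estimate, and the second-moment matrix of weights $w$ on $\widehat D$. Put $\rho=\gamma d^{-\eta/4}$. The algorithm finds a probability vector $w$ with
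$$\Lambda=\widetilde\Sigma-(1-\rho)\Sigma_w+3\rho I\succeq0.$$
To see feasibility, apply (F1) to the outer products of the vectors $(\Sigma+I)^{-1/2}x_i$. Uniform weights on $x_1,\dots,x_M$ then satisfy $\Sigma_w\preceq\Sigma+\rho(\Sigma+I)$, and so $\Lambda\succeq\rho I$.

The diagonal entries of $\Lambda$ equal $4\rho$. Let $\gamma'=1-(1-\gamma)(1-\rho)\ge\gamma$. Draw $X\sim N(0,(1-\gamma)\Lambda/\gamma')$, whose coordinates have variance $O(d^{-\eta/4})$. Round $X$, multiply the result by its first coordinate, and call the resulting law $J$. Up to negligible error, $(1-\gamma')w+\gamma'J$ has the off-diagonal second moments of $(1-\gamma)\widetilde\Sigma$. These are the noisy parities. ∎

### A.2 Reweighting for $k\ge3$

We call the indices of a tensor its *legs*. A *flattening* divides the legs into two sides and views the tensor as a matrix. It is *proper* if both sides are nonempty. Otherwise its norm is the Frobenius norm.

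Let $H=\widetilde\Sigma_2+2I\succeq\Sigma_2+I$. For $t=1,2,4,\dots$, let $\Pi_t$ project onto the eigenvectors of $H$ with eigenvalue in $[t,2t)$. Since $H_{jj}=3$,
$$(\Pi_t)_{jj}\le3/t,\qquad\operatorname{rank}\Pi_t\le3d/t,\qquad\Pi_t\Sigma_2\Pi_t\preceq2tI.\tag{4}$$
Applying $\Pi_{t_1}\otimes\dots\otimes\Pi_{t_k}$ splits a tensor of order $k$ into $O(\log^kd)$ *pieces*. We call $t_l$ the *level* of leg $l$. For weights $w$, let $R_j=\widetilde\Sigma_j-\mathbb E_{x\sim w}x^{\otimes j}$.

**Lemma A.1.** *Let $\zeta=d^{\eta/4}$. With high probability, one can efficiently find a distribution $w$ on $\widehat D$ such that:*

1. *$\|R_j\|_F^2\le\zeta d^j/M$ for $j\le k$.*
2. *Each flattening $S\,|\,S^c$ of each piece of $R_k$ has squared norm at most $\zeta\frac{d^k}{M^2}\max\big(\prod_{l\in S}\frac d{t_l},\prod_{l\notin S}\frac d{t_l}\big)$.*
3. *The flattening of a piece that isolates leg $l$ has squared norm at most $\zeta t_ld^{k-1}/M$.*

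*Proof.* Divide each of these norms by the square root of its stated bound without $\zeta$, and let $\mathcal N$ be their maximum. The algorithm approximately minimizes the convex function $\mathcal N(R_1,\dots,R_k)$ of $w$. The estimation errors change it by $o(1)$.

Let $v_i=(x_i^{\otimes j}-\Sigma_j)_{j\le k}$. Consider weights proportional to $1-y_i$ on the $x_i$, where $\|y\|_\infty\le1/2$. By Markov's inequality, it suffices to show that
$$\Phi:=\mathbb E\min_{\|y\|_\infty\le1/2}\mathcal N\Big(\sum_i(1-y_i)v_i\Big)\le M\operatorname{polylog}d.$$
By minimax, $\Phi=\mathbb E\sup_P\sum_i[P(v_i)-\frac12|P(v_i)|]$, where $P$ ranges over the dual unit ball.

Put $\psi(s)=s-|s|/4$, and let $v_i'$ be an independent copy of $v_i$. As $\mathbb Ev_i'=0$, the $i$th summand equals
$$\mathbb E_{v_i'}\big[\psi(P(v_i))-\psi(P(v_i'))-\tfrac14|P(v_i)|-\tfrac14|P(v_i')|\big].$$
Symmetrize with independent signs $\sigma_i$. Then remove the $\frac54$-Lipschitz function $\psi$ by the contraction inequality, which remains valid with an arbitrary additive offset [MZ03]. This gives
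$$\Phi\le\tfrac52\,\mathbb E\sup_P\sum_i\big[\sigma_iP(v_i)-\tfrac15|P(v_i)|\big]=\tfrac52\,\mathbb E\min_{\|y\|_\infty\le1/5}\mathcal N\Big(\sum_i(\sigma_i-y_i)v_i\Big).$$

Let $\mathbf V$ have columns $v_i$, and put $\Gamma=\mathbf V^\top\mathbf V$ and $\kappa=d^k\log^2d$. Choose $y=\Gamma(\Gamma+\kappa I)^{-1}\sigma$. Row $i$ of this matrix has squared norm at most $\Gamma_{ii}/(4\kappa)=O(\log^{-2}d)$. Hence $\|y\|_\infty\le1/5$ except on a negligible event, on which we use $y=0$.

Given $\mathbf V$, the residual $Z=\kappa\mathbf V(\Gamma+\kappa I)^{-1}\sigma$ is a Rademacher series. Its covariance is dominated both by $\mathbf V\mathbf V^\top$ and by $\kappa I$. We check the three kinds of norm in turn.

1. The order-$j$ part of $Z$ has expected squared norm $O(Md^j)$.
2. In a flattening with sides of dimensions $n_1,n_2$, the two variance terms in (F2) are at most $\kappa n_2$ and $\kappa n_1$. The dimensions are bounded by (4).
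3. If leg $l$ alone indexes the rows, the second variance term is at most $\kappa d$. The first is at most $\|\sum_iF_iF_i^\top\|$, where $F_i$ is the corresponding flattened piece of $v_i$. By (4) and (F1), this has expectation $O(Mt_ld^{k-1}+d^k\log d)$.

Since $M\ge d^2$, (F2) now gives $\mathbb E\mathcal N(Z)\le M\operatorname{polylog}d$. ∎

Set $\ell=d^{\eta/(8k)}$ and
$$B=\frac{2\ell^k(1-\gamma)}{k!\,\gamma}R_k.$$

**Lemma A.2.** *Assume the bounds of Lemma A.1. For any constant $C'$, one can efficiently sample $X\in\mathbb R^d$ such that $\|X\|_\infty\le\ell$ except with negligible probability and, up to $O(d^{-C'})$,*
$$\mathbb E\prod_{j\in S}X_j=\begin{cases}0,&1\le|S|<k,\\k!\,B_S,&|S|=k.\end{cases}$$

This lemma implies the theorem. Let $J_1$ be the law of the rounding of $X/\ell$. To handle the lower orders, let
$$P=\frac{2(1-\gamma)}\gamma\sum_{1\le|S|<k}(R_{|S|})_S\,\chi_S.$$
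By Lemma A.1(1), its $L^2(U)$ norm is $d^{-\Omega(1)}$, so $|P|\le1$ outside a negligible set by (F3). Let $J_2$ have density proportional to $1+P$ clipped to $[0,2]$, and sample it by rejection. Then $(1-\gamma)w+\frac\gamma2J_1+\frac\gamma2J_2$ has the required parities.

### A.3 Proof of Lemma A.2 for $k=3$

Take a piece $E$ of $B$, and order its legs so that $t=t_3$ is the least level. By Lemma A.1(3), the flattening $E_{(3)}$ that isolates leg 3 has $\|E_{(3)}\|^2\le t$. With probability $1/t$, draw independent standard Gaussian vectors $\xi,\xi'$ and set
$$X_E=\sqrt t\,\Pi_{t_1}\xi+\sqrt t\,\Pi_{t_2}\xi'+E(\xi,\xi',\cdot).$$
Otherwise set $X_E=0$. By (4), each coordinate of each of the three summands has variance at most 3.

Terms that are odd in $\xi$ or in $\xi'$ have mean zero. Therefore
$$\mathbb EX_E=0,\qquad\mathbb EX_EX_E^\top=\Pi_{t_1}+\Pi_{t_2}+E_{(3)}E_{(3)}^\top/t\preceq3I,\qquad\mathbb E\langle u,X_E\rangle^3=6E(u,u,u).$$
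Sum independent vectors $X_E$ over all pieces. Add an independent Gaussian that completes the covariance to a polylogarithmic multiple of $I$. Third moments of independent centered vectors add, and (F3) bounds the coordinates. ∎

### A.4 Proof of Lemma A.2 for $k\ge4$

Take $\tau$ as in (2), and now put $T=d^\tau$ and $r=d/T$. Note that $r\ge T^k$. Let $\epsilon_0=d^{-\eta/3}$. The *cost* of a flattening of a piece of $B$ is its squared norm divided by $\epsilon_0$. Lemma A.1 and (2) give
$$\text{Frobenius cost}\le r,\qquad\operatorname{cost}(S|S^c)\le r^{1-k}\max\Big(\prod_{l\in S}\frac d{t_l},\prod_{l\notin S}\frac d{t_l}\Big),\qquad\operatorname{cost}(\{l\}|\text{rest})\le\frac{t_l}T.\tag{5}$$

Call a leg *low* if its level is at most $T$. There are three kinds of piece, and in each we designate one or two legs as *outputs*. The following bounds come from (5).

- **No low leg.** Choose any one output. Every proper flattening costs at most 1.
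- **At least two low legs.** Choose two of them as outputs. Isolating an output costs at most 1. A flattening whose smaller side has $s$ legs costs at most $r^{1-s}T^{k-s}$. This is at most 1 for $s\ge2$ and at most $1/r$ for $s\ge3$.
- **Exactly one low leg**, of level $t$. This leg is the output. Put $\omega=T/t$, so that $1\le\omega^k\le r$. If the side without the output has $s$ legs, the costs are bounded as follows.

| $s$ | $0$ | $1$ | $2$ | $3,\dots,k-2$ | $k-1$ |
|---|---|---|---|---|---|
| cost | $r$ | $\omega$ | $\omega/r$ | $1/r$ | $1/\omega$ |

**The random vector of a tensor.** Let $E$ be a tensor with $p$ non-output legs, and let $\xi^1,\dots,\xi^p$ be independent standard Gaussian vectors. If $E$ has one output, set
$$X_E=\xi^1+\dots+\xi^p+E(\xi^1,\dots,\xi^p,\cdot).$$
If it has two, put $L=E(\xi^1,\dots,\xi^p,\cdot,\cdot)$ and set
$$X_E=\xi^1+\dots+\xi^p+N(0,I+L+L^\top),$$
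replacing $L$ by 0 when $\|L\|>1/2$.

This replacement has negligible probability. Applying (F2) to one Gaussian vector at a time bounds $\|L\|$ by $\log^pd$ times the largest flattening that separates the two outputs. Every such flattening costs at most 1. We ignore the negligible effect of the replacement on moments.

In both cases, shifting the Gaussians gives the identity of formal power series
$$\mathbb Ee^{\langle u,X_E\rangle}=e^{c_E|u|^2}\,\mathbb E\exp E(\xi^1+u,\dots,\xi^p+u;\,u),$$
where $c_E$ is a constant and every output receives $u$.

A *network* consists of $q$ labeled copies of $E$ and, for each non-output leg, a partial matching of the copies. Matched legs are contracted and form the edges of a loopless multigraph. All other legs, including the outputs, are *external*, and they index a tensor $N$. Wick's formula for cumulants gives
$$\log\mathbb Ee^{\langle u,X_E\rangle}=c_E|u|^2+E(u,\dots,u)+\sum_{q\ge2}\frac1{q!}\sum_{N\text{ connected}}N(u,\dots,u).\tag{6}$$
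Only networks with at most $k$ external legs affect moments of order at most $k$. There are $O(1)$ of these, and each has order at least 2.

**Lemma A.3.** *Let $N$ be a connected network of $q\ge2$ copies of $E$ with at most $k$ external legs.*

1. *If all proper flattenings of $E$ have norm at most $\theta$, those of $N$ have norm at most $\theta^q$.*
2. *If $E$ is a piece of $B$ with outputs chosen as above, all proper flattenings of $N$ have squared norm at most $\epsilon_0^q$.*

Given this lemma, sum independent vectors $X_E$ over the pieces of $B$. By (6), the cumulant series through degree $k$ consists of a multiple of $|u|^2$, the desired term $B(u,\dots,u)$, and polylogarithmically many unwanted tensors. Their proper flattenings have norm at most $\epsilon_0$.

For each unwanted tensor $N$, taken with its coefficient, add an independent vector $X_{-N}$ with any one output. This cancels $N$. By part 1, the new unwanted tensors have proper flattenings of norm at most $\epsilon_0^2$. After a constant number of such rounds, the entries of the remaining tensors sum to $O(d^{-C'})$ in absolute value. Multiples of $|u|^2$ do not affect multilinear moments, so the moments are as required.

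The sum has polylogarithmically many terms, each constructed in polynomial time. With one output, the coordinates of $E(\xi^1,\dots,\xi^p,\cdot)$ have variance at most 1, because the flattening that isolates the output has norm at most 1. With two outputs, the conditional covariance is at most $2I$. So (F3) gives $\|X\|_\infty\le\ell$ except with negligible probability. This proves Lemma A.2.

*Proof of Lemma A.3.* Label the two sides of a flattening of $N$ "in" and "out". Order the vertices and direct all edges forward. Then $N$ is a product of flattenings of $E$, each tensored with an identity, so its norm is at most the product of their norms.

For a proper flattening, there is a *proper order*, in which every vertex has both an in-leg and an out-leg. To construct one, let $\mathcal I$ and $\mathcal O$ be the sets of vertices with an external in-leg and an external out-leg. Both are nonempty, and together they contain every vertex. Sort by increasing $\operatorname{dist}(v,\mathcal I)-\operatorname{dist}(v,\mathcal O)$. A vertex outside $\mathcal O$ precedes a neighbor closer to $\mathcal O$. A vertex outside $\mathcal I$ follows a neighbor closer to $\mathcal I$. This proves part 1, and also part 2 for pieces with no low leg.

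For the other pieces, we show that the product of the costs is at most 1. We sometimes bound the Frobenius norm, which dominates every flattening. It is submultiplicative under contraction. Moreover, *attaching* a vertex along $s$ edges multiplies it by at most the norm of the flattening that separates those $s$ legs from the rest. Let $e_v$ count the external non-output legs of vertex $v$.

**Two outputs.** Here $\sum_ve_v\le k-2q$, so each vertex has degree $k-2-e_v\ge2(q-1)$.

Call the network *plain* if every $e_v=0$ and no edge has multiplicity one. In a proper order of a plain network, a side with a single leg must consist of an output. Thus every vertex costs at most 1.

A pair joined with multiplicity between 3 and $k-3$ has Frobenius cost at most $r\cdot r^{-1}=1$. If $q=2$, the multiplicity is at least $k/2$. So the network is either plain or a single such pair.

If $q\ge3$, connectivity bounds all multiplicities by $k-3$. Suppose that some multiplicity is at least 3, and contract a maximal matching of such pairs, at cost at most 1. Every other vertex either has at least three edges to one matched vertex or, by its degree, has exactly two edges to every other vertex. It therefore attaches along between 2 and $k-2$ edges, at cost at most 1.

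If no multiplicity reaches 3, all multiplicities equal 2. Then $e_v=k-2q$ for every $v$, which forces $e_v=0$, and the network is plain.

**Exactly one low leg.** Here $q\le k$ and $\sum_ve_v\le k-q$, so each vertex has degree at least $q-1$. Every proper flattening of a vertex costs at most $\omega$. There are four cases.

*(a) All $e_v=0$ and $q\le4$.* In a proper order, the first and last vertices isolate their outputs. The total cost is at most $\omega^{q-4}\le1$. This includes $k=q=4$.

*(b) $q=2$, outside (a).* The multiplicity lies between $k/2$ and $k-2$. If it is at least 3, the Frobenius cost is at most 1. Otherwise $k=4$, and each vertex has two external legs. If one vertex has both on the same side, a proper order costs at most $\omega^2/r\le1$. If neither does, both orders are proper, and between them they isolate each external leg once. The product of their costs is at most $(\omega\cdot\omega^{-1})^2=1$, so one of them costs at most 1.

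*(c) $k=4$ and $q=3$.* The degrees must be $3,3,2$, and so the multiplicities are $2,1,1$. Starting at the double edge gives Frobenius cost at most $r(\omega/r)^2\le1$.

*(d) $k\ge5$ and $q\ge3$, outside (a).* We first choose a set of vertices called the core.

- If some multiplicity is at least 3, take a maximal matching of such pairs. Their multiplicities are at most $k-2$ by connectivity. Add every vertex that has $k-1$ edges to the matched vertices. The Frobenius cost is at most 1, so we are done if no vertex remains.
- If the largest multiplicity is 2, take one such pair, at cost at most $\omega$. No other vertex has $k-1$ edges to it. That would force $k=5$ and a doubled triangle, which falls under (a).
- If all edges are simple, the degree bound makes the graph complete and forces $q=k$. Take three vertices, at cost at most $r\cdot\omega\cdot\omega/r=\omega^2$.

In each case, a core of $h$ vertices costs at most $\omega^{h-1}$. Each remaining vertex has at most $k-2$ edges to the core, and multiplicities among the remaining vertices are at most 2.

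Order the remaining vertices so that each has an edge to the core or to an earlier vertex. The last one has degree at least 2. Move it to the first position at which it attaches along at least two edges. There it attaches along at most $\max(k-2,3)=k-2$ edges, and so costs at most $\omega/r$. Every other attachment costs at most $\omega$. The total Frobenius cost is at most $\omega^{q-1}/r\le1$. ∎
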